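# A Short Proof of the Phase Transition in Deterministic Truthful Auctions with Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two bidders who use multiplicative weights in a repeated deterministic truthful auction. Aggarwal, Gupta, Perlroth and Velegkas (2024) proved that the ratio of their learning rates decides whether the runner-up learns to bid its value. We derive the whole theorem from one observation: the weight of a bid, measured relative to the truthful bid, starts at 1 and never rises, so it falls by at most 1 in total. The proof uses no epochs, couplings or Chernoff bounds, and it gives explicit bounds at finite horizons.

## 1 Introduction

A truthful auction asks little of a rational bidder, since reporting its value is optimal whatever the others do. For regular i.i.d. values the seller gives up nothing for this convenience, because a second-price auction (SPA) with a reserve maximizes revenue (Myerson, 1981).

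A learning algorithm, however, finds the truthful bid only if other bids are seen to do worse. Kolumbus and Nisan (2022) showed that this can fail in a repeated SPA between two copies of Multiplicative Weights Update (MWU), where the low bidder keeps underbidding. Aggarwal et al. (2024) extended the result to general deterministic truthful auctions and found a phase transition in the ratio of the learning rates. This is their main theorem on learning dynamics, and their revenue separation between randomized auctions and SPA with reserve rests on it. Its proof follows two correlated random processes through a long sequence of epochs. Is it necessary to follow them at all?

In this paper we show that it is not. One telescoping sum gives both sides of the transition.

### 1.1 Our Results and Techniques

**The Phase Transition.** Call the bidder who wins under truthful bidding the *winner*, and the other the *runner-up*. We reprove the following (Theorems D.3 and D.4 of Aggarwal et al., 2024).

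- The winner's bids concentrate between its truthful price and its value.
- If the runner-up learns at most a constant factor faster than the winner, it keeps constant probability on every bid up to its value.
- If this factor tends to infinity and the auction is non-degenerate, the runner-up converges to truthful bidding.

**One Inequality in Place of Epochs.** The original proof compares the bids in each epoch with independent coins, applies a Chernoff bound, and takes a union bound over the epochs. It then derives a contraction from one epoch to the next and sums the resulting series. The fast runner-up needs a second coupling and Chernoff bound. Lemma 3.2, whose proof takes a few lines, replaces all of these steps. The assumption $\eta\log T\to0$, which served the union bound, relaxes to $\eta\le1$.

**Existence of Limits.** The original proofs bound the last-round distributions but do not show that these have a limit. We settle this separately. When the ratio of the rates has a finite limit, both distributions converge. When the ratio diverges, the winner's distribution need not converge.

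### 1.2 Related Work

The closest works are Kolumbus and Nisan (2022), who treat SPA with a common learning rate, and Aggarwal et al. (2024). Both show that the winner's low bids decay over successive blocks of rounds. We keep two observations that go back to the former paper: the truthful bid always has constant probability, and the runner-up learns only when the winner bids low. From the latter we keep the use of Markov's inequality on the number of low bids, and the idea of examining the first $1/\eta_W$ rounds when the runner-up is fast. Our contribution is the estimate that connects these observations. Feng et al. (2021) obtain truthful bidding in a different model, with an exploration phase and values redrawn in every round.

Lemma 3.2 is a one-action version of the classical weight argument for learning with a perfect expert (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). It is also a quantitative relative of a known fact about continuous-time replicator dynamics: a weakly dominated strategy dies out if a strategy that punishes it keeps a share bounded away from zero (Weibull, 1995; see also Laraki and Mertikopoulos, 2013). Nisan and Zerah (2026) prove elimination results for a broad class of learners. These concern strict domination, whereas truthful bidding here is in general only weakly dominant.

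## 2 Model

We use the model of Aggarwal et al. (2024). Two bidders have fixed values $v_i\in B_\Delta=\{0,1/\Delta,\dots,1\}$, and one item is offered in each of $T$ rounds. Nobody overbids, so bidder $i$ chooses from $S_i=\{b\in B_\Delta:b\le v_i\}$, which has at most $K:=\Delta+1$ elements. The auction is deterministic, truthful and individually rational, with non-negative payments.

Let $u_i(b,a)$ be the utility of bidder $i$ when it bids $b\in S_i$ and its opponent bids $a\in S_{-i}$. The *loss* of $b$ is
$$\ell_i(b,a):=u_i(v_i,a)-u_i(b,a).$$

Write $W$ for the winner and $R$ for the runner-up. Under truthful bidding $W$ pays $\hat p$, and as in the original theorem we assume $c:=v_W-\hat p>0$. Let $L\subseteq S_W$ be the set of *low* bids, meaning those that do not win against $v_R$.

**Claim 2.1 (Structure of the Losses).**

1. $\ell_i(b,a)$ lies in $[0,1]$ and is non-increasing in $b$.
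2. $L$ contains every bid below $\hat p$, and $\ell_W(b,v_R)\ge c$ for all $b\in L$.
3. If $a\in S_W\setminus L$, then $\ell_R(b,a)=0$ for all $b\in S_R$.

Bidder $i$ runs MWU with full feedback, uniform initial weights and rate $\eta_i\in(0,1]$. Dividing all its weights by that of $v_i$ leaves the algorithm unchanged. So, given the past, its bid $b_i^t$ in round $t$ is drawn independently of its opponent's from the distribution $m_i^t$, where
$$w_i^t(b)=\exp\Big(-\eta_i\sum_{s<t}\ell_i(b,b_{-i}^s)\Big),\qquad m_i^t(b)=\frac{w_i^t(b)}{\sum_{b'\in S_i}w_i^t(b')}.$$
Every weight starts at 1 and never increases, and $w_i^t(v_i)=1$. The denominator therefore lies in $[1,K]$, which gives
$$w_i^t(b)/K\le m_i^t(b)\le w_i^t(b),\qquad m_i^t(v_i)\ge 1/K. \tag{1}$$
We write $w_W^t(L)$ and $m_W^t(L)$ for sums over $L$.

Proofs are in the appendices. Appendices A and B.1 contain the entire proof of the main theorem.

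## 3 Deterministic Truthful Auctions

We first state the phase transition for a fixed horizon. Put $\lambda:=\eta_R/\eta_W$ and $C:=2K^2/c$.

**Theorem 3.1 (Phase Transition).**

**(a)** $\mathbf E[m_W^T(L)]\le C/(\eta_WT)$.

**(b)** For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, all rounds $t\le T$ satisfy
$$e^{-C\lambda/\varepsilon}/K\le m_R^t(0)\le m_R^t(1/\Delta)\le\dots\le m_R^t(v_R).$$

**(c)** Suppose that $g:=\ell_R(v_R-1/\Delta,a^*)>0$ for some $a^*\in S_W$, and that $\eta_WT\ge1$. Then
$$\mathbf E[1-m_R^T(v_R)]\le \frac{2eK^2}{g\lambda}.$$

To recover the asymptotic statements, let the rates depend on $T$, with $\eta_WT\to\infty$.

- By (a), the winner's mass outside $[\hat p,v_W]$ tends to 0 in probability, whatever $\lambda$ does. The same holds for its mass below the minimum winning bid.
- If $\lambda$ is bounded, then by (b) the runner-up's probabilities are non-decreasing in the bid and bounded below by a positive constant. With $\varepsilon=1/200$, this and the previous conclusion hold together with probability at least $0.99$ for large $T$.
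- Non-degeneracy (Definition D.1 of Aggarwal et al., 2024) includes both $c>0$ and the existence of $a^*$. So if $\lambda\to\infty$, then (c) gives $m_R^T(v_R)\to1$ in probability.

The idea of the proof is to treat each weight as a budget. Whenever the opponent makes a bid that punishes $b$, part of the weight of $b$ is spent, and it is never recovered.

**Lemma 3.2 (Weight Budget).** For every bidder $i$, all bids $b\in S_i$ and $a\in S_{-i}$, and every $n\le T$,
$$\eta_i\,\ell_i(b,a)\sum_{t=n}^T\mathbf E\big[w_i^t(b)\,m_{-i}^t(a)\big]\le2\,\mathbf E[w_i^n(b)]\le 2.$$

Applied to the winner with $a=v_R$, the lemma shows that low bids occur $O(1/\eta_W)$ times in expectation, which gives (a) and (b). Applied to the runner-up with $a=a^*$, it gives (c).

Next we ask whether the last-round distributions approach a single limit. When the ratio of the rates converges they do, and the probability $0.99$ improves to $1-o(1)$.

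**Proposition 3.3 (Existence of Limits).** Suppose that $\eta_W\to0$, $\eta_WT\to\infty$ and $\lambda\to\lambda_\infty<\infty$. Then $m_W^T$ and $m_R^T$ converge in probability to non-random distributions $q_W$ and $q_R$. Here $q_W$ is uniform on
$$D:=\{b\in S_W:\ell_W(b,a)=0\text{ for all }a\in S_R\}\subseteq[\hat p,v_W],$$
and $0<q_R(0)\le\dots\le q_R(v_R)$.

When $\lambda\to\infty$, Example B.1 shows that $m_W^T$ can oscillate. In that regime the original claim about the winner must therefore be read as a claim about where its mass concentrates, which is part (a).

Finally, we record the consequence for revenue, which is Theorem 3.1 of Aggarwal et al. (2024) in the case of MWU bidders.

**Corollary 3.4 (SPA with Reserve Loses Revenue).** Fix two rates in $(0,1]$, and then draw the values independently and uniformly from $B_\Delta$. Consider SPA with reserve $0\le r<1-1/\Delta$ and deterministic tie-breaking. Its expected revenue in round $T$ falls short of its expected revenue under truthful bidding by at least a positive constant that depends only on $\Delta$ and $r$.

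## 4 Conclusion

The runner-up learns only from the winner's mistakes, and the winner can afford on the order of $1/\eta_W$ of them. Each mistake moves the runner-up's log-weights by at most $\eta_R$, which explains why the ratio $\eta_R/\eta_W$ governs the outcome. Measuring weights against the truthful bid turns this explanation directly into a proof.

## References

- G. Aggarwal, A. Gupta, A. Perlroth and G. Velegkas. Randomized truthful auctions with learning agents. *NeurIPS*, 2024. arXiv:2411.09517.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Z. Feng, G. Guruganesh, C. Liaw, A. Mehta and A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. *AAAI*, 2021.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
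- Y. Kolumbus and N. Nisan. Auctions between regret-minimizing agents. *WWW*, 2022. arXiv:2110.11855.
- R. Laraki and P. Mertikopoulos. Higher order game dynamics. *Journal of Economic Theory*, 2013.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.
- J. Weibull. *Evolutionary Game Theory*. MIT Press, 1995.

## A Omitted Details from Section 2

*Proof of Claim 2.1.* We recall the standard posted-price argument. Fix the opposing bid $a$. Losing bids pay 0, by individual rationality and non-negativity of payments. Winning bids, if there are any, pay a common price $\pi$ by truthfulness. They are at least $\pi$ by individual rationality, while losing bids are at most $\pi$ by truthfulness.

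So the losing bids lie below the winning ones. On $S_i$, the utility $u_i(\cdot,a)$ equals 0 on the former and $v_i-\pi\in[0,1]$ on the latter. This gives item 1, and taking $i=W$ and $a=v_R$ gives item 2.

If $a\in S_W\setminus L$, then $W$ gets the item when it bids $a$ against $v_R$. Hence $v_R$ and all smaller bids lose against $a$, which gives item 3. ∎

## B Omitted Details from Section 3

### B.1 The Phase Transition

*Proof of Lemma 3.2.* Put $x=\eta_i\ell_i(b,a)\in[0,1]$, so that $1-e^{-x}\ge x/2$. The weight of $b$ never rises. It is multiplied by $e^{-x}$ in round $t$ if the opponent bids $a$, which has probability $m_{-i}^t(a)$ given the past. Therefore
$$\mathbf E[w_i^t(b)]-\mathbf E[w_i^{t+1}(b)]\ge\frac x2\,\mathbf E\big[w_i^t(b)\,m_{-i}^t(a)\big].$$
Sum over $t=n,\dots,T$. ∎

*Proof of Theorem 3.1.* **(a)** Apply Lemma 3.2 to $W$ with $a=v_R$, and sum over $b\in L$. Since $\ell_W(b,v_R)\ge c$ and $m_R^t(v_R)\ge1/K$, we get
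$$\sum_{t=n}^T\mathbf E[w_W^t(L)]\le\frac{2K}{c\,\eta_W}\,\mathbf E[w_W^n(L)]\le\frac C{\eta_W}. \tag{2}$$
Take $n=1$. The terms of the sum are non-increasing, so for every $t\le T$,
$$\mathbf E[m_W^t(L)]\le\mathbf E[w_W^t(L)]\le \frac{C}{\eta_Wt}. \tag{3}$$

**(b)** Let $N$ be the number of rounds in which $W$ bids in $L$. By (1) and (2), $\mathbf E[N]\le C/\eta_W$. By Markov's inequality, $\eta_RN\le C\lambda/\varepsilon$ with probability at least $1-\varepsilon$. The runner-up's losses are at most 1 in these $N$ rounds and are 0 in all others, so for every $t$,
$$m_R^t(0)\ge w_R^t(0)/K\ge e^{-\eta_RN}/K.$$
Also, $m_R^t(b)$ is non-decreasing in $b$ because the losses are non-increasing in $b$.

**(c)** Let $k=\lceil1/\eta_W\rceil\le T$. For $t\le k$ we have $m_W^t(a^*)\ge e^{-\eta_W(t-1)}/K\ge1/(eK)$. For $b<v_R$ we have $\ell_R(b,a^*)\ge g$ and $w_R^t(b)\ge w_R^T(b)\ge m_R^T(b)$. Apply Lemma 3.2 to $R$ with $a=a^*$ and $n=1$, keeping only the first $k$ terms:
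$$\frac{\eta_R\,g\,k}{eK}\,\mathbf E[m_R^T(b)]\le2.$$
Since $\eta_Rk\ge\lambda$, summing over $b<v_R$ finishes the proof. ∎

### B.2 Existence of Limits

*Proof of Proposition 3.3.* We start with the winner. The set $D$ contains $v_W$ and is disjoint from $L$, and its bids keep weight 1. For $b\notin D$, choose $a$ with $\ell_W(b,a)>0$. On the event of Theorem 3.1(b), we have $m_R^t(a)\ge e^{-C\lambda/\varepsilon}/K$ for all $t$. Since $w_W^T(b)\le w_W^t(b)\le1$, Lemma 3.2 gives
$$\mathbf E[w_W^T(b)]\le\varepsilon+\frac{2Ke^{C\lambda/\varepsilon}}{\ell_W(b,a)\,\eta_WT}. \tag{4}$$
Letting $T\to\infty$ and then $\varepsilon\to0$ shows that $m_W^T$ tends to the uniform distribution on $D$.

For the runner-up we use the usual comparison with a differential equation (see Benaïm, 1999). Write $\eta=\eta_W$ and $z_i^t(b)=-\log w_i^t(b)$, and use the maximum norm. Let $\sigma(z_i)$ be the distribution proportional to $e^{-z_i}$. Viewing the losses as matrices, define
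$$F(z)=\big(\ell_W\,\sigma(z_R),\ \lambda_\infty\,\ell_R\,\sigma(z_W)\big).$$
This map is bounded and $\Lambda$-Lipschitz for some $\Lambda$. So $y'=F(y)$, $y(0)=0$ has a solution on $[0,\infty)$, which does not depend on $T$. We have
$$z^{t+1}-z^t=\eta F(z^t)+O(\eta|\lambda-\lambda_\infty|)+\xi^t,$$
where the $\xi^t$ are martingale differences of size $O(\eta)$. The points $y^t:=y((t-1)\eta)$ satisfy $y^{t+1}-y^t=\eta F(y^t)+O(\eta^2)$.

Fix $s>0$ and put $n=\lceil s/\eta\rceil$, which is at most $T$ for large $T$. By orthogonality, a sum of at most $n$ of the $\xi^t$ has expected norm $O(\eta\sqrt n)=o(1)$. Hence $d_t:=\mathbf E\|z^t-y^t\|$ satisfies
$$d_t\le\beta+\Lambda\eta\sum_{j<t}d_j\qquad(t\le n),$$
where $\beta=o(1)$ does not depend on $t$. By induction, $d_n\le\beta(1+\Lambda\eta)^{n-1}\le\beta e^{\Lambda s}$. Thus $\mathbf E\|z^n-y(s)\|\to0$.

The later rounds contribute little. By Claim 2.1, (2) and (3),
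$$\mathbf E\|z_R^T-z_R^n\|\le\eta_R\sum_{t=n}^T\mathbf E[w_W^t(L)]\le\lambda C\,\mathbf E[w_W^n(L)]\le\lambda C^2/s.$$
It follows that
$$\limsup_{T\to\infty}\mathbf E\|z_R^T-y_R(s)\|\le\lambda_\infty C^2/s. \tag{5}$$
By the triangle inequality, $\|y_R(s)-y_R(s')\|\le\lambda_\infty C^2(1/s+1/s')$, so $y_R(s)$ has a finite limit $y^*$ as $s\to\infty$. By (5), $z_R^T\to y^*$ in probability. Hence $m_R^T\to q_R:=\sigma(y^*)$. This distribution has full support, and it is non-decreasing because every $m_R^T$ is. ∎

**Example B.1 (No Limit for the Winner When $\lambda\to\infty$).** Let $\Delta=2$, $v_R=1/2$ and $v_W=1$. Bidder $W$ gets the item at price $1/2$ if it bids 1, or if it bids $1/2$ and $R$ makes a positive bid. Bidder $R$ gets the item for free if its bid is positive and $W$ bids 0. Otherwise the item is unsold.

This auction is truthful and non-degenerate. We have $L=\{0\}$, and both $\ell_W(1/2,a)$ and $\ell_R(0,a)$ equal $\frac12\mathbf 1[a=0]$. The rates below satisfy $\eta_iT\to\infty$, $\eta_i\log T\to0$ and $\lambda\to\infty$. By (3), $w_W^T(0)\to0$ in probability.

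- For large odd $T$, take $\eta_W=T^{-1/2}$ and $\lambda=\log\log T$. Inequality (4), which holds for all rates, gives $w_W^T(1/2)\to0$ in probability. So $m_W^T$ tends to the point mass at 1.
- For large even $T$, take $\eta_W=(\log\log T)/T$ and $\eta_R=T^{-1/2}$. Then $m_W^t(0)\ge1/(3\log T)$ in every round. By Lemma 3.2, $R$ bids 0 at most $12\sqrt T\log T=o(1/\eta_W)$ times in expectation. So $w_W^T(1/2)\to1$ in probability, and $m_W^T$ tends to the uniform distribution on $\{1/2,1\}$.

### B.3 Revenue

*Proof of Corollary 3.4.* Revenue is non-decreasing in the bids and nobody overbids, so it never exceeds the truthful revenue. Label the bidders so that $\eta_1\le\eta_2$. With probability $K^{-2}$ the values are $v_1=1-1/\Delta$ and $v_2=1$. In that case bidder 1 is the runner-up, $c=1/\Delta$ and $\lambda\le1$.

By Theorem 3.1(b) with $\varepsilon=1/2$, bidder 1 then bids 0 in round $T$ with probability at least $e^{-4K^2\Delta}/(2K)$. When it does, the revenue is at most $r$ instead of $1-1/\Delta$. The expected shortfall is therefore at least $(1-1/\Delta-r)\,e^{-4K^2\Delta}/(2K^3)$. ∎

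## C Extensions

**Extension to random tie-breaking.** Theorem 3.1 and Proposition 3.3 use the auction only through Claim 2.1. For SPA with uniform tie-breaking and $v_W>v_R$, the claim holds with $L=\{0,\dots,v_R\}$ and $c=(v_W-v_R)/2$, and $D$ consists of the bids in $(v_R,v_W]$. So the same proofs cover the setting of Kolumbus and Nisan (2022).

**Extension to other algorithms for the winner.** Let $R$ run MWU, and let $W$ use any algorithm that does not overbid. The truthful bid is best in hindsight, so the winner's expected regret is $\mathrm{Reg}_W=\mathbf E\sum_t\ell_W(b_W^t,b_R^t)$. Given the past, $R$ bids $v_R$ with probability at least $1/K$, independently of $b_W^t$. Hence $\mathrm{Reg}_W\ge(c/K)\,\mathbf E[N]$, and Theorem 3.1(b) holds with $K\eta_R\,\mathrm{Reg}_W/c$ in place of $C\lambda$. In particular, a runner-up with positive value and rate $O(1/\sqrt T)$ keeps underbidding against every such winner whose regret is $O(\sqrt T)$.
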